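# A Short Proof of the Instantiation Lower Bound for Non-Flat Assumption-based Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehtonen, Rapberger, Toni, Ulbricht and Wallner (2024) showed that, unless the polynomial hierarchy collapses, non-flat *assumption-based argumentation (ABA)* frameworks have no polynomial-size instantiation from which admissible, or complete, assumption sets can be verified in polynomial time. We give a shorter proof. For each $n$ we define one framework with two rule schemes. Every graph on $n$ vertices corresponds to an assumption set of this framework, and that set is admissible, equivalently complete, exactly when the graph is not 3-colorable. The lower bound then follows from the NP-completeness of 3-colorability and the Karp–Lipton theorem. The construction also recovers the compilability hardness result behind the original proof, and it uses only rules with two body atoms.

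## 1 Introduction

Assumption-based argumentation (ABA) [2] models defeasible reasoning by means of rules, assumptions and contraries. One way to reason with an ABA framework (ABAF) is to *instantiate* it, that is, to translate it into a graph of arguments such as an abstract argumentation framework (AF) [7]. The cost of this approach depends on the size of the graph.

For *flat* ABAFs, in which assumptions cannot be derived from other assumptions, polynomial-size instantiations are known [12]. The general, *non-flat* case has higher complexity [5, 6]. Ulbricht et al. [14] instantiate it by bipolar AFs (BAFs), where verifying an admissible or complete set is tractable but there may be exponentially many arguments. Berthold et al. [1] obtain a compact instantiation by allowing collective attacks and supports. Lehtonen et al. [11, Theorem 3.1] proved that polynomial size and tractable verification cannot be had together unless the polynomial hierarchy collapses.

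Their proof, the only earlier one we know of, starts from the compilability hardness of clausal inference [4, Theorem 2.10]. It encodes a formula using three copies of each literal, two further assumptions and eight rule schemes (counting the positive and negative versions of a scheme once). After treating admissibility, it goes through the families of assumptions to establish completeness. The collapse is then obtained from compilability theory.

This paper gives a direct argument. Its contributions are as follows.

- We prove the lower bound for both semantics from a construction with two rule schemes, without clausal inference or compilability classes. All assumptions but one come in pairs of mutual contraries, so admissibility and completeness both reduce to the defense of a single assumption. *(Section 3.1)*
- We derive the formal hardness result [11, Theorem A.1] from the same construction. We also observe that the excluded instantiations exist if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. *(Section 3.2)*

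Several ideas come from earlier work. Fixing one knowledge base per input size and using its compiled form as advice goes back to Kautz and Selman [10], and was made systematic by Cadoli et al. [4] and Liberatore [13]. The reduction in [11] already uses a distinguished assumption attacked by candidate solutions, closure to expose invalid candidates to a counter-attack, and mutual attacks to keep assumptions undefended. The simplification here is to put the entire problem instance into the queried set. One family of mutual contraries then encodes the instance, supplies the counter-attacks and takes care of completeness.

The appendix contains all proofs in full.

## 2 Background

**Assumption-based Argumentation.** We work with finite frameworks over atoms, as in [11].

**Definition 2.1.** An *ABAF* $D=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom a})$ consists of a finite set $\mathcal L$ of atoms, a finite set $\mathcal R$ of rules $p\leftarrow p_1,\dots,p_m$ over $\mathcal L$, a non-empty set $\mathcal A\subseteq\mathcal L$ of *assumptions*, and a *contrary* $\overline a\in\mathcal L$ for each $a\in\mathcal A$.

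The rule above has *head* $p$ and *body* $\{p_1,\dots,p_m\}$. Heads may be assumptions. For $S\subseteq\mathcal A$, the set $\mathit{Th}_D(S)$ of atoms *derivable* from $S$ is the least superset of $S$ that contains the head of a rule whenever it contains its body.

**Definition 2.2.** Let $S,V\subseteq\mathcal A$ and $a\in\mathcal A$.

- $S$ is *closed* if $\mathit{Th}_D(S)\cap\mathcal A=S$.
- $S$ *attacks* $a$ if $\overline a\in\mathit{Th}_D(S)$, and it attacks $V$ if it attacks a member of $V$. It is *conflict-free* if it does not attack itself.
- $S$ *defends* $a$ if it attacks every closed set that attacks $a$.
- $S$ is *admissible*, written $S\in\mathit{adm}(D)$, if it is closed, conflict-free and defends each of its members.
- $S$ is *complete*, written $S\in\mathit{com}(D)$, if it is admissible and contains each assumption it defends.

**Computational Complexity.** A language is in $\mathsf{P/poly}$ if it can be decided in polynomial time with a polynomial-length advice string that depends only on the input length. Graphs are simple and undirected, with vertex set $[n]=\{1,\dots,n\}$ for some $n\geq1$. Our proofs cite only the following two classical results.

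**Theorem 2.3** ([8])**.** *Deciding whether a graph is 3-colorable is $\mathsf{NP}$-complete under polynomial-time many-one reductions.*

**Theorem 2.4** (Karp–Lipton [9])**.** *If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then the polynomial hierarchy collapses to its second level.*

## 3 The Size of Non-Flat Instantiations

### 3.1 A Lower Bound via Graph Coloring

We first make precise which transformations are to be ruled out.

**Definition 3.1.** Let $\sigma\in\{\mathit{adm},\mathit{com}\}$. A *$\sigma$-compilation* is a function $\chi$ from ABAFs to strings such that

1. $|\chi(D)|$ is bounded by a polynomial in the size of $D$, and
2. some polynomial-time algorithm, given $\chi(D)$ and a set $S$ of assumptions of $D$, decides whether $S\in\sigma(D)$.

The string $\chi(D)$ may encode an AF, a BAF or any other structure, and it may include $D$ itself. The function $\chi$ need not be computable.

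Our framework talks about $n$ vertices and a set $K=\{\alpha,\beta,\gamma\}$ of three colors. Read $s_{uv}$ as "$u$ and $v$ have the same color" and $d_{uv}$ as "$u$ and $v$ have different colors". For a vertex $i$ and a color $k$, the atom $s_{ik}$ thus says that $i$ has color $k$. The atom $t_i$ says that the first $i$ vertices have been colored.

**Definition 3.2.** For $n\geq1$, the assumptions of the ABAF $D_n$ are $t_0$ and, for each unordered pair of distinct $u,v\in[n]\cup K$, the atoms $s_{uv}$ and $d_{uv}$. The remaining atoms are $t_1,\dots,t_n$. The contraries are
$$\overline{s_{uv}}=d_{uv},\qquad \overline{d_{uv}}=s_{uv},\qquad \overline{t_0}=t_n,$$
and the rules are
$$s_{ij}\leftarrow s_{ik},\,s_{jk}\qquad(1\le i<j\le n,\ k\in K),\tag{1}$$
$$t_i\leftarrow t_{i-1},\,s_{ik}\qquad(1\le i\le n,\ k\in K).\tag{2}$$
For a graph $G=([n],E)$, let
$$S_G=\{t_0\}\cup\{d_{ij}\mid\{i,j\}\in E\}.$$

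The framework $D_n$ has $O(n^2)$ atoms and rules, and it does not depend on $E$. By (2), a closed attacker of $t_0$ has to color every vertex. By (1), it then contains $s_{ij}$ for every monochromatic pair, and $S_G$ counter-attacks if such a pair is an edge.

**Example 3.3.** Let $G$ be the complete graph on $[4]$. Every closed attacker of $t_0$ gives two vertices $i,j$ the same color and is therefore attacked through $d_{ij}\in S_G$. So $S_G$ defends $t_0$. Now delete the edge $\{3,4\}$. The closed set $\{t_0,s_{1\alpha},s_{2\beta},s_{3\gamma},s_{4\gamma},s_{34}\}$ attacks $t_0$ and is no longer counter-attacked.

**Proposition 3.4.** *For every graph $G$ on $[n]$,*
$$S_G\in\mathit{adm}(D_n)\iff S_G\in\mathit{com}(D_n)\iff G\text{ is not 3-colorable}.$$

A compiled form of $D_n$ therefore answers the 3-colorability question for all graphs on $[n]$. This yields the theorem of Lehtonen et al. [11, Theorem 3.1].

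**Theorem 3.5.** *Let $\sigma\in\{\mathit{adm},\mathit{com}\}$. If a $\sigma$-compilation exists, then $\mathsf{NP}\subseteq\mathsf{P/poly}$ and the polynomial hierarchy collapses to its second level. In particular, barring this collapse, there is no translation of non-flat ABAFs into polynomial-size AFs or BAFs from which $S\in\sigma(D)$ can be decided in polynomial time.*

The proof applies the compilation only to the frameworks $D_n$, so the theorem already holds for ABAFs whose rule bodies have exactly two atoms. For bodies with at most one atom, polynomial-size instantiations are given in [11].

Using assumptions as contraries is permitted by the definition in [11], and it is only a convenience. One may instead give each $a\neq t_0$ a fresh contrary, derived by a one-premise rule from its old contrary. This adds a third rule scheme and changes neither closed sets nor attacks.

### 3.2 Compilability Hardness and a Converse

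In [11], the lower bound is deduced from a hardness result for the class ${\|\!\!\leadsto}\mathsf{coNP}$. Our proof of Theorem 3.5 does not need that result, but Proposition 3.4 implies it as well.

We take the definitions from [3, Definitions 5–7]. A function $f(x,m)$ of a string and a number is *poly-size* if its output length is polynomially bounded in $|x|+m$. A language of pairs $X$ is in ${\|\!\!\leadsto}\mathsf{coNP}$ if there are a poly-size $f$ and a language $X'\in\mathsf{coNP}$ with
$$(x,y)\in X\iff(f(x,|y|),y)\in X'.$$
A language of pairs $Y$ is *hard* for this class if for every such $X$ there are poly-size $f_1,f_2$ and a polynomial-time $g$ with
$$(x,y)\in X\iff\bigl(f_1(x,|y|),\,g(f_2(x,|y|),y)\bigr)\in Y.$$

**Theorem 3.6.** *For $\sigma\in\{\mathit{adm},\mathit{com}\}$, the language $\{(D,S)\mid S\in\sigma(D)\}$ is ${\|\!\!\leadsto}\mathsf{coNP}$-hard.*

The first implication of Theorem 3.5 can also be reversed.

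**Proposition 3.7.** *Let $\sigma\in\{\mathit{adm},\mathit{com}\}$. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then there is a $\sigma$-compilation whose outputs are AFs.*

The lower bound thus itself implies that $\mathsf{NP}\subseteq\mathsf{P/poly}$ collapses the hierarchy. In this sense, every proof of it must use or reprove a collapse of Karp–Lipton type.

## 4 Conclusion

For each $n$, one ABAF with two rule schemes expresses non-3-colorability of all $n$-vertex graphs as a verification problem. This gives the conditional lower bound of Lehtonen et al., and the hardness result behind it, for admissible and complete semantics at once. As in the original theorem, what is excluded is polynomial size. The exact assumption needed for this is $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

## A Proofs of Section 3.1

**Proof of Proposition 3.4.** Let $G=([n],E)$, and write $S=S_G$ and $\mathit{Th}=\mathit{Th}_{D_n}$. Every rule body has two distinct atoms, at least one of the form $s_{uv}$. Hence no rule applies to $S$ or to a singleton, so these sets are closed and $\mathit{Th}(S)=S$. Thus $S$ attacks exactly the $s_{ij}$ with $\{i,j\}\in E$. In particular, $S$ is conflict-free.

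Let $a\neq t_0$ be an assumption. Then $\overline a$ is an assumption whose contrary is $a$. The closed attackers of $a$ are the closed sets containing $\overline a$, and $\{\overline a\}$ is one of them. Therefore
$$S\text{ defends }a\iff S\text{ attacks }\overline a\iff a\in S.$$
Since $t_0\in S$, admissibility and completeness of $S$ are both equivalent to $S$ defending $t_0$. It remains to show that this defense fails if and only if $G$ is 3-colorable.

($\Rightarrow$) Let $V$ be a closed set that derives $t_n$ and is not attacked by $S$. For $i\geq1$, the atom $t_i$ can only be obtained by a rule (2). Descending from $i=n$, we find for every vertex $i$ a color $c(i)$ with $s_{i\,c(i)}\in\mathit{Th}(V)$. If $i\neq j$ and $c(i)=c(j)$, then $s_{ij}\in V$ by (1) and closedness. As $S$ does not attack $V$, we have $\{i,j\}\notin E$. So $c$ is a proper 3-coloring.

($\Leftarrow$) Let $c:[n]\to K$ be a proper coloring. Extend it by $c(k)=k$ for $k\in K$, and put
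$$V=\{t_0\}\cup\{s_{uv}\mid u\neq v,\ c(u)=c(v)\}.$$
The rules (1) add nothing to $V$, because equality is transitive. The rules (2) add exactly the non-assumptions $t_1,\dots,t_n$, which occur in no body of (1). So $V$ is closed and attacks $t_0$. No edge is monochromatic, so $S$ does not attack $V$. ∎

**Proof of Theorem 3.5.** Let $\chi$ be a $\sigma$-compilation. For graphs given by $n\times n$ adjacency matrices, use the advice $\chi(D_n)$, whose length is polynomial in $n$. On input $G$, form $S_G$ and decide from the advice, in polynomial time, whether $S_G\in\sigma(D_n)$. By Proposition 3.4, the answer is negative exactly when $G$ is 3-colorable. Theorem 2.3 now gives $\mathsf{NP}\subseteq\mathsf{P/poly}$, and Theorem 2.4 gives the collapse. ∎

## B Proofs of Section 3.2

**Proof of Theorem 3.6.** Let $X\in{\|\!\!\leadsto}\mathsf{coNP}$, witnessed by $f$ and $X'$. By Theorem 2.3, one can compute from $(z,y)$ in polynomial time a graph $G(z,y)$ that is not 3-colorable if and only if $(z,y)\in X'$. After adding isolated vertices, we may assume that its vertex set is $[q(|z|+|y|)]$ for a fixed polynomial $q$ with positive integer coefficients. Set
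$$f_1(x,m)=D_{q(|f(x,m)|+m)},\qquad f_2=f,\qquad g(z,y)=S_{G(z,y)}.$$
Then $f_1$ and $f_2$ are poly-size, and $g$ runs in polynomial time. With $z=f(x,|y|)$, Proposition 3.4 gives
$$(x,y)\in X\iff G(z,y)\text{ is not 3-colorable}\iff g(z,y)\in\sigma\bigl(f_1(x,|y|)\bigr).\qquad∎$$

**Proof of Proposition 3.7.** Forward chaining computes $\mathit{Th}_D(S)$ in polynomial time, so closedness and attacks can be checked in polynomial time. Deciding that $S$ does *not* defend $a$ is in $\mathsf{NP}$: guess a closed attacker of $a$ that $S$ does not attack. By hypothesis, this problem is in $\mathsf{P/poly}$.

Encode $S$ as a bit vector, so that the triples $(D,S,a)$ have length polynomial in the size of $D$. Let $\chi(D)$ consist of $D$ and the advice strings for all lengths up to this bound. From $\chi(D)$ and $S$ one can compute in polynomial time all assumptions defended by $S$, and hence decide whether $S\in\sigma(D)$.

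Finally, a bit string $w_1\cdots w_m$ can be stored as the AF with arguments $1,\dots,m$ whose attacks are the pairs $(i,i)$ with $w_i=1$. So $\chi(D)$ may be taken to be an AF. ∎
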